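\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[comma,authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\numberwithin{equation}{section}

\begin{document}
\title{Long-Run Warming when Firms Disagree and Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pure-strategy Nash equilibria of an emissions game where forward-looking firms disagree about the climate response, learn from public signals, and pay a tax linear in temperature. Profits from emitting are their only stake. There is an explicit critical number $\nu$ of firms. Below it, firms that do not discount and eventually learn the truth can stop arbitrarily close to the true carbon budget. Above it, with Gaussian temperature readings and positive continuous prior densities, every equilibrium overshoots the budget almost surely. For two climate scenarios and gradual good news, we find the asymptotically smallest risk of extreme warming over all equilibria and discount factors. It is the risk of a myopic industry whose prior odds $\lambda^*$ solve $\sum_i(1-\ell_i/\lambda^*)^+=\nu$, where $\ell_i$ are the firms' odds of the severe scenario.
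\end{abstract}

\section{Introduction}

Global warming is roughly proportional to cumulative carbon emissions \citep{Matthews.09}. The constant of proportionality $\alpha$, the transient climate response (TCRE), is uncertain, and noisy observations reveal climate parameters only slowly \citep{KellyKolstad.99}. As emissions are irreversible, a single decision maker has reason to wait for better information \citep{ArrowFisher.74}. But emissions are chosen by competing firms, and those firms disagree about $\alpha$. How much warming results in the end, and whose belief determines it?

\citet{NutzStebegg.21} propose a Cournot model to address such questions. Firms agree to disagree about the TCRE and pay a carbon tax that increases with temperature. In a repeated version of that game, total carbon settles at a level set by the most skeptical firm. If all firms learn the truth, this level is the true \emph{carbon budget}, meaning the stock at which the tax just offsets the gain from emitting. The result has two premises: firms are myopic, and no belief held along the way is more skeptical than the limiting one.\footnote{See Propositions~5.1 and~5.2 in \citep{NutzStebegg.21} and the discussion preceding them.}

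In this paper, firms look ahead and update their beliefs by Bayes' rule. Two opposing forces then appear. A run of misleadingly cool readings invites emissions that cannot be taken back. On the other hand, firms gain from waiting for the truth, and they may enforce an agreement to wait by threats. Since there can be many equilibria, we ask what the best of them can achieve.

We retain the tax and the discrete rounds of \citep{NutzStebegg.21}. We isolate the competition for carbon by assuming that firms earn no lasting rents from other business, such as green production. Equilibrium means Nash equilibrium in pure, history-dependent strategies, with public randomization. The answer involves the number
\[
  \nu(\alpha)=2\Big(1+\frac{\kappa}{b\alpha^2}\Big),
\]
where $b$ scales the tax and $\kappa\ge0$ is the slope of inverse demand. If a competitive green technology fixes the output price, then $\kappa=0$ and $\nu=2$. Our main findings are the following.

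\begin{enumerate}
\item \emph{Few firms can wait.} Suppose that there are fewer than $\nu(\alpha)$ firms for all possible $\alpha$, that they do not discount, and that signals eventually reveal $\alpha$. Then, for any mutually equivalent priors, some equilibrium stops arbitrarily close to the true budget (Theorem~\ref{th:few}).

\item \emph{Many firms overshoot.} Suppose that there are more than $\nu(\alpha)$ firms for the true $\alpha$, that temperature is observed with Gaussian noise, and that priors have positive continuous densities on an interval around $\alpha$. Then every equilibrium exceeds the true budget almost surely. The overshoot does not vanish as firms become patient (Theorem~\ref{th:many}).

\item \emph{One aggregate of the beliefs sets the unavoidable risk.} Suppose that the climate is either mild or severe, that good news arrives in small steps, and that the scenario is eventually revealed. Let $\ell_i$ be firm $i$'s prior odds of the severe scenario, evaluate $\nu$ at the mild one, and, for more than $\nu$ firms, define $\lambda^*$ by
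\[
  \sum_{i}\Big(1-\frac{\ell_i}{\lambda^*}\Big)^+=\nu .
\]
In the limit of small steps, every equilibrium has a tail risk of warming at least that of a myopic industry with odds $\lambda^*$. Without discounting, this bound is sharp (Theorem~\ref{th:belief}). For $\nu=2$, the odds $\lambda^*$ are within a factor three of those of the \emph{third} most skeptical firm, however extreme the first two may be.
\end{enumerate}

The mechanism is that a firm can only be rewarded for waiting with a share of the remaining budget, whereas it can take a fraction $1/\nu$ of that budget's value at once. Under uncertainty, the reward itself depends on how much risk the industry will run later. The main step in the third result is a maximum principle that resolves this circularity for all equilibria simultaneously.

The erosion of option values by competition has been studied in games of irreversible investment with common beliefs and known parameters; see \citep{Grenadier.02,BackPaulsen.09}. The closest of these works is \citep{Steg.24}, which constructs Markov perfect equilibria that preserve part of the option value. \citet{LockwoodThomas.02} show that irreversibility can limit cooperation at every discount factor, and \citet{ReinganumStokey.85} stress the role of the period of commitment in common-pool extraction. Neither model has learning. \citet{Diekert.17} studies experimentation with an unknown catastrophic threshold. \citet{FudenbergKoh.26a,FudenbergKoh.26b} bound risk-taking over all subgame perfect equilibria of two-firm technology races with a known hazard function. The dominance of the most optimistic agent is known as the unilateralist's curse \citep{Bostrom.16}, and our third result measures how far self-enforcing agreements can lift it. We are not aware of an earlier sharp bound of this kind for heterogeneous priors.

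The remainder of the paper proceeds as follows. Section~\ref{se:equilibrium} introduces the game and characterizes its equilibrium outcomes. Section~\ref{se:critical} establishes the critical number of firms and Section~\ref{se:belief} identifies the effective belief $\lambda^*$. Section~\ref{se:compStat} discusses comparative statics and Section~\ref{se:conclusion} concludes. Appendix~\ref{se:appA} contains the proofs for Sections~\ref{se:equilibrium} and~\ref{se:critical}, and Appendix~\ref{se:appB} those for Sections~\ref{se:belief} and~\ref{se:compStat}.

\section{Equilibrium}\label{se:equilibrium}

There are $n\ge2$ firms and rounds $t=1,2,\dots$ The TCRE $\alpha$ lies in an interval $[\underline\alpha,\bar\alpha]\subset(0,\infty)$. Firm $i$ has a prior $\mu_i$ for $\alpha$; the priors are commonly known and have the same null sets. Each round opens with a public signal. It has a density with respect to a fixed measure, which may depend on $\alpha$ and on the past, and firms agree on these densities. The signal includes an independent uniform variable for public randomization.

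After seeing the signal, the firms simultaneously choose emissions $k_{it}\ge0$, which are then observed by all. Given an initial stock $K_0\ge0$, we write
\[
  Q_t=\sum_{i=1}^n k_{it},\qquad K_t=K_{t-1}+Q_t,\qquad K_\infty=\lim_t K_t .
\]
The temperature increase is $T_t=\alpha K_t$ and the tax per unit of carbon is $b\alpha T_t$. Firm $i$'s profit in round $t$ is
\begin{equation}\label{eq:profit}
  \pi_{it}=(d-\kappa Q_t-b\alpha^2K_t)\,k_{it},
\end{equation}
where $b,d>0$ and $\kappa\ge0$. Firms learn about $\alpha$ only through the signals; one may think of tax bills as noisy and included in the signal.

\begin{remark}\label{rk:model}
In \citep{NutzStebegg.21}, inverse demand is $A-Q$, the polluting technology has unit cost $c$, and the green technology costs $d$ more. If the latter is too expensive to be used, their profit is~\eqref{eq:profit} with $\kappa=1$ and $A-c$ in place of $d$.\footnote{We extend inverse demand affinely beyond $Q=A$.} If instead competitive green suppliers fix the price at $c+d$, we obtain~\eqref{eq:profit} with $\kappa=0$. Our game does not cover an oligopoly that earns perpetual rents on green output. Such rents could serve as collateral for an agreement on carbon, as in \citep{BernheimWhinston.90}.
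\end{remark}

We abbreviate
\[
  \beta=\beta(\alpha)=b\alpha^2,\qquad a=a(\alpha)=\frac d\beta,\qquad \nu(\alpha)=2\Big(1+\frac\kappa\beta\Big),
\]
and write $x_+^2$ for $(\max\{x,0\})^2$. The carbon budget $a$ maximizes the surplus $dK-\beta K^2/2$ and corresponds to the temperature $d/(b\alpha)$. Along any path, all future profits are bounded by the value of the remaining budget:
\begin{equation}\label{eq:pie}
  \sum_{i}\sum_{s>t}\pi_{is}^+\le\int_{K_t}^\infty(d-\beta x)^+\,dx=\frac\beta2\,(a-K_t)_+^2 .
\end{equation}

A strategy is a measurable map from the signals and emissions observed so far to current emissions. A profile of strategies induces a \emph{plan} $(k_{it})$ adapted to the filtration $(\F_t)$ of the signals. It also induces a law $P_\alpha$ for each $\alpha$ and a subjective law $P_i=\int P_\alpha\,\mu_i(d\alpha)$ for each firm. Firm $i$ maximizes $E_i[\sum_t\delta_i^t\pi_{it}]$, where $\delta_i\in(0,1]$. By~\eqref{eq:pie}, this is well defined in $[-\infty,\infty)$ even for $\delta_i=1$. An \emph{equilibrium} is a profile in which every strategy is a best response.

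Given a plan, set
\[
  \beta_{it}=E_i[\beta|\F_t],\qquad w_{it}=\beta_{it}+\kappa,\qquad R_{it}(x)=d-\beta_{it}x .
\]
Firm $i$'s expected margin in round $t$ is $p_{it}=R_{it}(K_t)-\kappa Q_t=R_{it}(K_{t-1})-w_{it}Q_t$. Its continuation value and its largest immediate gain from changing its emissions are
\[
  V_{it}=E_i\Big[\sum_{s>t}\delta_i^{s-t}\pi_{is}\Big|\F_t\Big],\qquad
  \Gamma_{it}=\max_{e\ge-k_{it}}e\,(p_{it}-w_{it}k_{it}-w_{it}e).
\]
As $R_{it}(K_t)-2w_{it}Q_t\le p_{it}-w_{it}k_{it}\le R_{it}(K_t)$, maximizing the quadratic yields
\begin{align}
  \Gamma_{it}&\ge\frac{(R_{it}(K_t)-2w_{it}Q_t)_+^2}{4w_{it}},\label{eq:lower}\\
  \Gamma_{it}&\le\frac{R_{it}(K_t)_+^2}{4w_{it}}\qquad\text{if $k_{it}=0$ or $p_{it}\ge w_{it}k_{it}$.}\label{eq:upper}
\end{align}
The following reduction is the usual argument by worst punishments; cf.\ \citep{Abreu.88}.

\begin{proposition}\label{pr:IC}
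A plan is the outcome of an equilibrium if and only if, for every firm $i$, we have $E_i[\sum_t\delta_i^t|\pi_{it}|]<\infty$ and $V_{it}\ge\Gamma_{it}$ a.s.\ for all $t\ge1$.
\end{proposition}

In the plans that we construct, a firm emits only if $p_{it}\ge0$. For such a plan, $K_t\le\max\{K_{t-1},\max_i d/\beta_{it}\}$. Hence $\sum_t|\pi_{it}|$ is bounded and $V_{it}\ge0$.

\begin{example}[Myopic play]\label{ex:myopic}
The static equilibrium of round $t$ is $k_{it}=p_{it}^+/w_{it}$, where $Q_t$ is the unique solution of $Q=\sum_i(R_{it}(K_{t-1})/w_{it}-Q)^+$. Here $\Gamma_{it}=0$. Thus, the myopic play considered in \citep{NutzStebegg.21} is one of the equilibrium outcomes. In particular, equilibria exist.
\end{example}

\section{The Critical Number of Firms}\label{se:critical}

Suppose for a moment that $\alpha$ is almost known, that an amount $g=a-K_t$ of the budget is left, and that all firms are asked to wait. Together they can be promised at most $\beta g^2/2$. Each of them can instead earn $\beta^2g^2/(4\beta+4\kappa)$ immediately, which is a fraction $1/\nu(\alpha)$ of that amount. This suggests that waiting is feasible for at most $\nu(\alpha)$ firms. The next two theorems confirm this, apart from the case of equality.

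We say that \emph{learning is complete} if, from any history and under any strategies, the sequence of all signals determines $\alpha$ almost surely.

\begin{theorem}\label{th:few}
Let $n<\nu(\bar\alpha)$, let $\delta_i=1$ for all $i$, and let learning be complete. For every $\eps>0$ there is an equilibrium with
\[
  E_i\big|K_\infty-\max\{K_0,a(\alpha)\}\big|\le\eps,\qquad 1\le i\le n .
\]
If the firms have a common prior and $n\ge5$, it can be chosen subgame perfect.\footnote{That is, the strategies form an equilibrium after every history, with beliefs updated from the signals.}
\end{theorem}

For the converse, firms observe temperature with noise. Apart from the public randomization, the signal in round $t$ is
\begin{equation}\label{eq:gauss}
  Y_t=\alpha K_{t-1}+\sigma\epsilon_t,
\end{equation}
where the $\epsilon_t$ are i.i.d.\ standard normal. Thus, emissions affect the speed of learning. If $K_0>0$, learning is complete.

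\begin{theorem}\label{th:many}
Let $K_0>0$, let the signals be given by~\eqref{eq:gauss}, and let the priors have continuous, strictly positive densities on $[\underline\alpha,\bar\alpha]$. Suppose that $\alpha_0\in(\underline\alpha,\bar\alpha)$ satisfies $n>\nu(\alpha_0)$. For all $\eps,\sigma_0>0$ there is $\Delta>0$ such that
\[
  P_{\alpha_0}\big(K_\infty\ge a(\alpha_0)+\Delta\big)\ge1-\eps
\]
for all $\sigma\ge\sigma_0$, all discount factors and all equilibria. In particular, the long-run temperature exceeds $d/(b\alpha_0)$ almost surely in every equilibrium.
\end{theorem}

In this setting all firms learn the truth, and yet no equilibrium ends at the full-information temperature. As $\Delta$ is uniform, that outcome cannot even be approximated by patient firms. The reason is that firms can maintain a safety margin of only a bounded number of posterior standard deviations, whereas the estimation error exceeds any such number at some time. The latter is the phenomenon of sampling to a foregone conclusion \citep{Anscombe.54}.

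For $\kappa>0$, the function $\nu$ is strictly decreasing. The condition for overshoot is therefore met first where the climate is most sensitive.

\section{The Effective Belief}\label{se:belief}

The critical number does not depend on the shape of the priors, but the risk that remains above it does. We now suppose that the priors are concentrated on two scenarios, a \emph{mild} one $\alpha_M$ and a \emph{severe} one $\alpha_S>\alpha_M$. The associated quantities are denoted $\beta_M<\beta_S$, $a_M>a_S$ and $P_M,P_S$, and we set $\nu=\nu(\alpha_M)$. Firms are labeled so that their prior odds $\ell_i=\mu_i(\alpha_S)/\mu_i(\alpha_M)$ satisfy
\[
  0<\ell_1\le\dots\le\ell_n<\infty ;
\]
that is, firm 1 is the most skeptical. A unit of carbon emitted at the stock $x\in(a_S,a_M)$ yields a gain in the mild scenario and a loss in the severe one,
\[
  G(x)=\beta_M(a_M-x),\qquad D(x)=\beta_S(x-a_S).
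\]
A firm with odds $\ell$ breaks even at the stock $a[\ell]$ that solves $G(x)=\ell D(x)$. This stock decreases from $a[0]=a_M$ to $a[\infty]=a_S$.

Let $L_t$ be the likelihood ratio of the signals up to round $t$, severe against mild, with $L_0=1$. Firm $i$'s posterior odds are $\ell_iL_t$. We call the signals \emph{$h$-gradual} if $L_t\ge e^{-h}L_{t-1}$ after every history and for every signal. This restricts only good news. Bad news may be abrupt or even conclusive ($L_t=\infty$). One example is a tipping event that occurs with probability $1-e^{-h}$ per round in the severe scenario and never in the mild one.

For $n>\nu$, the \emph{effective belief} $\lambda^*$ is the unique solution of
\begin{equation}\label{eq:lambda}
  Z(\lambda^*)=\nu,\qquad\text{where}\quad Z(\lambda)=\sum_{i=1}^n\Big(1-\frac{\ell_i}\lambda\Big)^+ .
\end{equation}

\begin{theorem}\label{th:belief}
Let $n>\nu$ and $0\le K_0<a_M$. For every $\eps>0$ there are $h>0$ and $x_0\in(a_S,a_M)$ such that the following hold whenever the signals are $h$-gradual and learning is complete.
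\begin{enumerate}[(i)]
\item For all discount factors, every equilibrium satisfies
\[
  P_S(K_\infty>x)\ge(1-\eps)\,\frac{G(x)}{\lambda^*D(a_M)},\qquad x_0\le x<a_M .
\]
\item If $\delta_i=1$ for all $i$, there is an equilibrium with $P_M(K_\infty=a_M)=1$ and
\[
  P_S(K_\infty>x)\le(1+\eps)\,\frac{G(x)}{\lambda^*D(x)},\qquad x_0\le x<a_M .
\]
\end{enumerate}
If $K_0>a[\lambda^*]$, we can take $x_0=K_0$.
\end{theorem}

As $D(x)\to D(a_M)$ for $x\uparrow a_M$, the two bounds match in the tail. They determine the smallest possible probability that nearly the whole budget of the mild scenario is emitted although the climate is severe. The constant $\lambda^*$ does not depend on the signals. In particular, faster learning does not lower this risk as long as good news remains gradual.

Equation~\eqref{eq:lambda} can be read as follows. Suppose that the industry emits exactly when a firm with prior odds $\lambda$ would break even. Firm $i$ then expects losses in the severe scenario to consume a fraction $\ell_i/\lambda$ of its gains, which leaves the margin $z_i=(1-\ell_i/\lambda)^+$. Its reward for waiting is proportional to $z_i$ times its share of future emissions. Its gain from deviating is proportional to $z_i^2/\nu$. The firm must therefore be promised a share of at least $z_i/\nu$, and these shares add up to one at $\lambda=\lambda^*$. Part~(i) shows that no other arrangement does better in the tail, including those with history-dependent shares or with emissions in bursts.

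\begin{remark}\label{rk:variants}
(a) Myopic play satisfies both bounds, for some $h$ and $x_0$, with $\ell_1$ in place of $\lambda^*$. This is the counterpart of the rule of the most skeptical firm in \citep{NutzStebegg.21}. The best equilibrium thus multiplies the myopic tail risk by $\ell_1/\lambda^*$.

(b) Suppose that plants are stranded in the severe scenario, so that $\pi_{it}=-Dk_{it}$ there for a constant $D>0$. Theorem~\ref{th:belief} remains valid, and its two bounds then match on all of $[x_0,a_M)$.

(c) If the signals are i.i.d.\ given $\alpha$ and unaffected by emissions, part~(ii) also holds for all discount factors sufficiently close to one.
\end{remark}

\section{Comparative Statics}\label{se:compStat}

We remain in the setting of Theorem~\ref{th:belief}, where the unavoidable tail risk is proportional to $1/\lambda^*$.

\begin{proposition}\label{pr:compStat}
Let $n>\nu$. Then
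\[
  \lambda^*=\min_{\nu<m\le n}\frac{\ell_1+\dots+\ell_m}{m-\nu}.
\]
\begin{enumerate}[(i)]
\item $\lambda^*$ is weakly increasing in each $\ell_i$ and strictly increasing in $\nu$. The entry of a firm with odds $\ell$ lowers $\lambda^*$ if $\ell<\lambda^*$ and has no effect otherwise.
\item $\lambda^*$ is a symmetric, concave function of the odds. Hence a mean-preserving spread of the odds weakly lowers $\lambda^*$.
\item For $m=\lfloor\nu\rfloor+1$, we have $\ell_m<\lambda^*\le\frac m{m-\nu}\,\ell_m$.
\end{enumerate}
\end{proposition}

By~(i), making an already concerned firm more concerned achieves nothing. By~(ii), disagreement about the odds is weakly harmful. By~(iii), the pivotal firm is the one of rank $\lfloor\nu\rfloor+1$.

\begin{example}[Common prior]
If $\ell_i=\ell$ for all $i$, then $\lambda^*=\ell n/(n-\nu)$. The best equilibrium removes only the fraction $\nu/n$ of the myopic tail risk.
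\end{example}

\begin{example}[Two and three skeptics]
Let $\kappa=0$, so that $\nu=2$ and $\ell_3<\lambda^*\le3\ell_3$. Consider five firms whose odds are either $0.001$ (skeptics) or $1$. With two skeptics, $\lambda^*=3.002/3$, and the best equilibrium has about one thousandth of the myopic tail risk. If $K_0\ge a[1]$, the bound in Theorem~\ref{th:belief}\,(ii) holds for all $K_0\le x<a_M$. With three skeptics, $\lambda^*=0.003$, and no equilibrium has less than about one third of the myopic tail risk. The myopic tail risk is the same in both industries.
\end{example}

\begin{remark}[Taxing the flow]\label{rk:flow}
A regulator can raise the critical number by a surcharge of $\kappa'Q_t$ per unit, which replaces $\kappa$ by $\kappa+\kappa'$. If $\kappa+\kappa'>(n/2-1)b\bar\alpha^2$, the condition $n<\nu(\bar\alpha)$ of Theorem~\ref{th:few} holds. This requires no knowledge of the priors. In the equilibria of that theorem, $\sum_tQ_t^2$ is arbitrarily small, so the surcharge is barely paid. It makes a good equilibrium available but does not remove the myopic one.
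\end{remark}

\section{Conclusion}\label{se:conclusion}

We have studied the long-run warming caused by forward-looking firms that disagree and learn, under a tax that is linear in temperature. When the remaining carbon budget is the only reward for waiting, it can pay for only a limited number of firms. Beyond that number, Gaussian learning leads to overshoot in every equilibrium. With two scenarios and gradual good news, the smallest tail risk is given by an explicit aggregate of the most skeptical beliefs.

The lower bounds apply to all pure-strategy Nash equilibria and hence to the subgame perfect ones. The constructions use the threat of exhausting the budget, and we have replaced it by a credible threat only in the case stated in Theorem~\ref{th:few}. The effective belief for subgame perfect equilibria may therefore be smaller than $\lambda^*$. Its value remains open, as do mixed strategies and the boundary case $n=\nu(\bar\alpha)$.

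\appendix

\section{Proofs for Sections~\ref{se:equilibrium} and~\ref{se:critical}}\label{se:appA}

In both appendices, $\tau(x)=\inf\{t:K_t>x\}$ is the round in which the stock passes $x$, so that $\{\tau(x)<\infty\}=\{K_\infty>x\}$.

\begin{proof}[Proof of Proposition~\ref{pr:IC}]
Never emitting yields zero, so equilibrium payoffs are nonnegative. Together with~\eqref{eq:pie}, this gives the integrability. Suppose that the event $\{V_{it}<\Gamma_{it}\}\in\F_t$ has positive probability. On that event, let firm $i$ change its emissions in round $t$ by the maximizer in $\Gamma_{it}$ and never emit again. It gains $\Gamma_{it}$ and gives up $V_{it}$, regardless of later play and signals. This contradicts optimality.

Conversely, let the firms follow the plan until someone departs from it, and let each emit $a(\underline\alpha)$ in every round thereafter. Consider a strategy of firm $i$ that first departs in round $\tau$. As $n\ge2$, we have $K_t\ge a(\underline\alpha)$ and hence nonpositive profits for $t>\tau$. In terms of the quantities of the plan, the payoff of this strategy is at most
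\[
  E_i\Big[\sum_{t\le\tau}\delta_i^t\pi_{it}+\delta_i^\tau\Gamma_{i\tau}\mathbf 1_{\tau<\infty}\Big]
  \le E_i\Big[\sum_{t\le\tau}\delta_i^t\pi_{it}+\delta_i^\tau V_{i\tau}\mathbf 1_{\tau<\infty}\Big]
  =E_i\Big[\sum_t\delta_i^t\pi_{it}\Big].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:few}}

Let $C=\nu(\underline\alpha)$, so that $2w_{it}\le C\beta_{it}$. Fix $0<\eta\le1/(2C)$ so small that $\gamma=(1-C\eta)(1-\eta)$ satisfies $\gamma\nu(\bar\alpha)\ge n$. Then
\begin{equation}\label{eq:slack}
  n\beta_{it}\le2\gamma w_{it}.
\end{equation}

\emph{Step 1: The plan.} Split $R_{it}=G_{it}-D_{it}$ into the expected gain and loss,
\[
  G_{it}(x)=E_i[(d-\beta x)^+|\F_t],\qquad D_{it}(x)=E_i[(\beta x-d)^+|\F_t].
\]
By monotonicity and continuity, the set of $x\ge0$ with $D_{it}(x)\le\eta G_{it}(x)$ for all $i$ is an interval $[0,B_t]$ with $B_t\le a(\underline\alpha)$. We set
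\[
  Q_t=\eta(B_t-K_{t-1})^+,\qquad k_{it}=Q_t/n .
\]
In particular, $\sum_tQ_t^2\le\eta\,a(\underline\alpha)^2$. By complete learning and martingale convergence, a.s.\ every rational $0\le x<a$ satisfies $D_{it}(x)\to0$ and $G_{it}(x)\to d-\beta x>0$. Thus $\liminf B_t\ge a$. As $Q_t\to0$, it follows that $K_\infty\ge a$.

\emph{Step 2: Incentives.} Consider a round with $Q_t>0$. Since $R_{it}(B_t)\ge0$ and $\eta\le1/2$,
\[
  R_{it}(K_t)\ge\beta_{it}(B_t-K_t)\ge\frac{\beta_{it}Q_t}{2\eta}\ge\frac{w_{it}Q_t}{C\eta}.
\]
For $x\in[K_{t-1},K_t]$ we deduce that
\[
  p_{it}\ge R_{it}(x)-w_{it}Q_t\ge(1-C\eta)R_{it}(x)\ge\gamma\,G_{it}(x).
\]
We also obtain $p_{it}\ge R_{it}(K_t)/2\ge w_{it}Q_t$, so that~\eqref{eq:upper} applies in all rounds. Next, we write $\sum_{s>t}Q_sp_{is}$ as an integral over the stock. Fubini's theorem, optional sampling and $K_\infty\ge a$ yield
\[
  V_{it}\ge\frac\gamma n\int_{K_t}^\infty E_i\big[G_{i,\tau(x)}(x)\mathbf 1_{\tau(x)<\infty}\big|\F_t\big]\,dx
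  =\frac\gamma n\int_{K_t}^\infty G_{it}(x)\,dx
  =\frac\gamma{2n}E_i\Big[\frac{(d-\beta K_t)_+^2}\beta\Big|\F_t\Big].
\]
By the Cauchy--Schwarz inequality, \eqref{eq:slack} and~\eqref{eq:upper},
\begin{equation}\label{eq:Vbound}
  V_{it}\ge\frac{\gamma\,R_{it}(K_t)_+^2}{2n\beta_{it}}\ge\frac{R_{it}(K_t)_+^2}{4w_{it}}\ge\Gamma_{it}.
\end{equation}
Hence the plan is an equilibrium outcome.

\emph{Step 3: The overshoot.} For $x\ge K_0$ with $\tau(x)<\infty$ we have $x\le B_{\tau(x)}$. Using optional sampling again,
\[
  E_i\int_{K_0}^{K_\infty}(\beta x-d)^+dx
  =\int_{K_0}^\infty E_i\big[D_{i,\tau(x)}(x)\mathbf 1_{\tau(x)<\infty}\big]dx
  \le\eta\,E_i\int_0^\infty(d-\beta x)^+dx\le\frac{\eta\,d^2}{2\beta(\underline\alpha)}.
\]
The left-hand side is at least $\frac12\beta(\underline\alpha)E_i[(K_\infty-\max\{K_0,a\})^2]$. Taking $\eta$ small proves the first claim.

\emph{Step 4: Subgame perfection.} Let the prior be common, so that we can drop the index $i$, and let $n\ge5$. We use a stick and a carrot as in \citep{Abreu.86}. In the cooperative phase, firms follow the rule of Step~1. This rule can be started from any history, and~\eqref{eq:Vbound} remains valid. Any departure from the prescribed emissions leads to the punishment phase.

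In a punishment round, each firm emits $r/((n-1)w_t)$, where $r=R_t(K_{t-1})^+$. The emissions of the other firms alone make a firm's expected margin nonpositive. Complying costs $r^2/((n-1)^2w_t)$ in this round. If $r>0$, then~\eqref{eq:slack} gives
\[
  R_t(K_t)=r\Big(1-\frac{n\beta_t}{(n-1)w_t}\Big)\ge r\,\frac{n-3}{n-1}\ge\frac{2r}{n-1}.
\]
By~\eqref{eq:Vbound}, the value of cooperating from the next round on is at least the cost of complying. After compliance, a public lottery returns to cooperation with the probability that offsets this cost exactly (zero if $r=0$). Otherwise the punishment continues. The punishment phase therefore has value zero.

In neither phase does a firm gain by deviating for one round. By induction, no strategy gains in terms of the expected profits up to a given round plus the continuation value at that round. Continuation values are nonnegative, so we may drop them. Letting the round tend to infinity and using~\eqref{eq:pie}, we see that no deviation is profitable. \qed

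\subsection{Proof of Theorem~\ref{th:many}}

Write $a_0=a(\alpha_0)$ and $\beta_0=\beta(\alpha_0)$. The likelihood of $\alpha$ in round $t$ is proportional to $\exp(-I_t(\alpha-\hat\alpha_t)^2/2)$, where
\[
  I_t=\frac1{\sigma^2}\sum_{s=1}^tK_{s-1}^2,\qquad
  \hat\alpha_t=\frac1{\sigma^2I_t}\sum_{s=1}^tK_{s-1}Y_s .
\]
For $\hat\alpha_t>0$, let $g_t=a(\hat\alpha_t)-K_t$ be the estimated remaining budget. The laws $P_{\alpha_0}$ and $P_i$ are equivalent on each $\F_t$, so the inequalities of Proposition~\ref{pr:IC} hold $P_{\alpha_0}$-a.s.

\begin{lemma}\label{le:rush}
There is $\eta>0$, independent of $\sigma$, the discount factors and the equilibrium, such that a.s.\ $Q_t>\eta g_t$ in every round with
\[
  |\hat\alpha_t-\alpha_0|\le\eta,\qquad I_t^{-1/2}\le\eta,\qquad I_t^{-1/2}\le\eta g_t .
\]
\end{lemma}

\begin{proof}
Below, $o(1)$ refers to $\eta\to0$ and is uniform over all such rounds. Let $m$ be the normal law $N(\hat\alpha_t,1/I_t)$ conditioned on $[\underline\alpha,\bar\alpha]$. For small $\eta$ the conditioning event has probability at least $1/2$, so that $\int(\alpha-\hat\alpha_t)^2dm\le2/I_t$. In particular, $m$ concentrates at $\alpha_0$.

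If $f_i$ is firm $i$'s prior density, its posterior has the density $\rho_i=f_i/\int f_i\,dm$ with respect to $m$. Set $\rho=\max_i\rho_i$. As the $f_i$ are continuous and positive, $\rho$ is bounded by a constant, and both $\int\rho_i\beta\,dm$ and $\int\rho\beta\,dm$ equal $\beta_0+o(1)$. As $a(\cdot)$ is Lipschitz and $I_t^{-1/2}\le\eta g_t$, we can write
\[
  a(\alpha)-K_t=g_t(1+e(\alpha))\qquad\text{with}\quad\|e\|_{L^2(m)}=o(1).
\]
It follows that $w_{it}=\beta_0+\kappa+o(1)$ and $R_{it}(K_t)=\int\rho_i\beta(a-K_t)\,dm=(\beta_0+o(1))g_t$.

Let $v_i(\alpha)=E_\alpha[\sum_{s>t}\pi_{is}^+|\F_t]\ge0$. Then $V_{it}\le\int\rho v_i\,dm$, and~\eqref{eq:pie} yields
\[
  \sum_iV_{it}\le\frac12\int\rho\beta(a-K_t)^2dm=\frac{\beta_0g_t^2}2\,(1+o(1)).
\]
If $Q_t\le\eta g_t$, then Proposition~\ref{pr:IC} and~\eqref{eq:lower} yield
\[
  \sum_iV_{it}\ge\frac{n\beta_0^2g_t^2}{4(\beta_0+\kappa)}(1+o(1))=\frac n{\nu(\alpha_0)}\,\frac{\beta_0g_t^2}2\,(1+o(1)).
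\]
As $g_t>0$ and $n>\nu(\alpha_0)$, these bounds are incompatible for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
The increment $I_t-I_{t-1}$ is known in round $t-1$. By the strong Markov property, we can therefore realize the noise under $P_{\alpha_0}$ as
$\epsilon_t=(W_{I_t}-W_{I_{t-1}})/\sqrt{I_t-I_{t-1}}$, where $W$ is a Brownian motion independent of the public randomization. Then $\hat\alpha_t=\alpha_0+W_{I_t}/I_t$. Moreover, $I_t\to\infty$ as $K_0>0$.

Take $\eta$ from Lemma~\ref{le:rush} and define $C$ by $|a'(\alpha_0)|C/2=1+1/\eta$. For $N\ge1$, let
\[
  A_N=\big\{-(C+1)\sqrt N\le W_u\le-C\sqrt N\text{ for all }u\in[N,2N]\big\}.
\]
We claim that there is $N_0$, independent of $\sigma\ge\sigma_0$, the discount factors and the equilibrium, such that
\begin{equation}\label{eq:claim}
  K_\infty\ge a_0+N^{-1/2}\quad\text{a.s.\ on $A_N$, for all }N\ge N_0 .
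\end{equation}
Suppose that $A_N$ occurs and $K_\infty<a_0+N^{-1/2}$. In a round with $I_t\in[N,2N]$ we have $C/(2\sqrt N)\le\alpha_0-\hat\alpha_t\le(C+1)/\sqrt N$. For large $N$, the convexity of $a(\cdot)$ gives $a(\hat\alpha_t)\ge a_0+(1+1/\eta)N^{-1/2}$ and hence $\eta g_t\ge N^{-1/2}\ge I_t^{-1/2}$. Lemma~\ref{le:rush} then applies and shows that $Q_t>N^{-1/2}$. The increments of $I_t$ are at most $J=(a_0+1)^2/\sigma_0^2$, so there are at least $N/J-1$ such rounds. Thus $a_0+1>K_\infty\ge(N/J-1)N^{-1/2}$, which is false for large $N$. This proves~\eqref{eq:claim}.

By Brownian scaling, the events $A_N$ have the same positive probability. The event that infinitely many $A_{2^j}$ occur therefore has positive probability. It belongs to the tail $\sigma$-field of $W$, which is trivial, so it has probability one. Hence there is $N_1$ such that, with probability at least $1-\eps$, some $A_{2^j}$ with $N_0\le2^j\le N_1$ occurs. The theorem follows with $\Delta=N_1^{-1/2}$.
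\end{proof}

\section{Proofs for Sections~\ref{se:belief} and~\ref{se:compStat}}\label{se:appB}

Constants in this appendix do not depend on the signals, the discount factors or the equilibrium. Under $P_M$ we have $0<L_t<\infty$, and $L_t\to0$ a.s.\ as learning is complete. On $\{L_t<\infty\}$, a tilde denotes multiplication by $1+\ell_iL_t$. Thus
\[
  \tilde R_{it}:=\tilde R_{it}(K_t)=G(K_t)-\ell_iL_tD(K_t),\qquad
  \tilde w_{it}=\beta_M+\kappa+\ell_iL_t(\beta_S+\kappa),
\]
and $\tilde p_{it}=\tilde R_{it}-\kappa(1+\ell_iL_t)Q_t$. The inequalities \eqref{eq:lower}, \eqref{eq:upper} and $V_{it}\ge\Gamma_{it}$ are homogeneous and hold with tildes. On $\F_s$ restricted to $\{L_s<\infty\}$, the density of $P_i$ with respect to $P_M$ is proportional to $1+\ell_iL_s$. Hence
\begin{equation}\label{eq:Vtilde}
  \tilde V_{it}\le E_M\Big[\sum_{s>t}\delta_i^{s-t}k_{is}\tilde p_{is}\Big|\F_t\Big]\qquad\text{if }K_t\ge a_S,
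\end{equation}
because rounds with $L_s=\infty$ then have nonpositive profits. Equality holds if nobody emits in those rounds. Likewise,
\begin{equation}\label{eq:wald}
  P_S(K_\infty>x)\ge E_M\big[L_{\tau(x)}\mathbf 1_{\tau(x)<\infty}\big],
\end{equation}
with equality if the stock cannot pass $x$ in a round with $L_t=\infty$. We write $u_t=a_M-K_t$ and $\bar D=D(a_M)$, and recall that $\beta_M+\kappa=\nu\beta_M/2$.

\subsection{Proof of Theorem~\ref{th:belief}\,(i)}

Fix $\lambda>\lambda^*$, and choose $\eta>0$ and then $h>0$ such that
\begin{equation}\label{eq:eta}
  Z(\lambda)>\nu+4n\nu\eta,\qquad e^{2h}\le1+\eta .
\end{equation}
Consider any equilibrium and work under $P_M$. We measure the risk at the current stock by
\[
  y_t=\frac{\bar DL_t}{G(K_t)}\quad\text{if }u_t>0,\qquad y_t=\infty\quad\text{otherwise}.
\]
Our aim is to show that $y_t\ge1/\lambda$ once the stock is large. A round $t\ge1$ with $u_t>0$ is called \emph{slow} if $Q_t\le\eta u_t$ and \emph{fast} otherwise.

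Let $u_t>0$ and $\xi_t=D(K_t)/\bar D<1$. We have $\beta_Su_t=(1-\xi_t)\bar D$ and $\beta_S+\kappa\le(\beta_M+\kappa)\beta_S/\beta_M$. Therefore
\begin{equation}\label{eq:Rw}
  \tilde R_{it}=\beta_Mu_t(1-\ell_i\xi_ty_t),\qquad
  \tilde w_{it}\le\frac{\nu\beta_M}2\big(1+\ell_i(1-\xi_t)y_t\big).
\end{equation}
The following lemma is the key step. It shows that a lower bound on future risk improves itself in the present.

\begin{lemma}\label{le:improve}
Let $\underline y\ge0$ be finite and $\F_t$-measurable, with $y_s\ge\underline y$ a.s.\ for all $s\ge t$. If round $t$ is slow and $K_t\ge a_S$, then $y_t\ge\frac12(\underline y+1/\lambda)$ a.s.
\end{lemma}

\begin{proof}
We drop the index $t$ from $u_t,\xi_t,y_t$ and note that $0\le\xi<1$. Define firm $i$'s share of the remaining budget by
\[
  \chi_i=\frac2{u^2}\,E_M\Big[\sum_{s>t}k_{is}u_s^+\Big|\F_t\Big]\ge0 .
\]
Then $\sum_i\chi_i\le1$, since $\sum_{s>t}Q_su_s^+\le u^2/2$. We claim that
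\begin{equation}\label{eq:share}
  \nu\chi_i\ge1-\ell_i(2y-\underline y)-4\nu\eta .
\end{equation}
As $y\ge\underline y$, this is trivial if $\ell_iy\ge1$. Let $\ell_iy<1$ and set
\[
  A=1-\ell_i\xi\underline y\in(0,1],\qquad q=\ell_i(1-\xi)y\in[0,1),\qquad e=\ell_i\xi(y-\underline y)+2\nu\eta .
\]
For $s>t$ we have $D(K_s)\ge\xi\bar D$ and $\bar DL_s\ge\underline y\beta_Mu_s^+$, so that $\tilde p_{is}\le A\beta_Mu_s^+$. By~\eqref{eq:Vtilde},
\[
  \tilde V_{it}\le\frac{\beta_Mu^2}2\,A\chi_i .
\]
On the other hand, \eqref{eq:Rw} gives $2\tilde w_{it}Q_t\le2\nu\eta\beta_Mu$ in a slow round. By~\eqref{eq:lower},
\[
  \tilde V_{it}\ge\tilde\Gamma_{it}\ge\frac{\beta_Mu^2}2\,\frac{(A-e)_+^2}{\nu(1+q)}.
\]
Combining the two bounds and using $A-2e\le1$,
\[
  \nu\chi_i\ge\frac{(A-e)_+^2}{A(1+q)}\ge\frac{A-2e}{1+q}\ge A-2e-q=1-\ell_iy-\ell_i\xi(y-\underline y)-4\nu\eta .
\]
This implies~\eqref{eq:share}. As $\chi_i\ge0$, we may take positive parts and sum to obtain
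\[
  \sum_i\big(1-\ell_i(2y-\underline y)\big)^+\le\nu+4n\nu\eta<Z(\lambda).
\]
Hence $2y-\underline y>1/\lambda$.
\end{proof}

\begin{lemma}\label{le:early}
There is a constant $y_*>0$ such that a.s.\ $y_t\ge y_*$ in every slow round with $K_t<a_S$.
\end{lemma}

\begin{proof}
In such a round, $\tilde R_{it}\ge\beta_Mu_t$ and $u_t\ge a_M-a_S$. Applying~\eqref{eq:pie} in both scenarios, and using $V_{it}\ge\Gamma_{it}$ and~\eqref{eq:lower}, we get
\[
  \frac{\beta_Mu_t^2}2+\ell_nL_t\frac{\beta_Sa_S^2}2\ge\sum_i\tilde V_{it}\ge u_t^2\sum_i\frac{(\beta_M-2\eta\tilde w_{it})_+^2}{4\tilde w_{it}} .
\]
Divide by $u_t^2$. As $L_t\to0$ we have $\tilde w_{it}\to\nu\beta_M/2$, and the inequality tends to $\nu\ge n(1-\nu\eta)_+^2\ge n-2n\nu\eta$. This contradicts~\eqref{eq:eta}, as $Z(\lambda)<n$. Thus $L_t$ is bounded away from zero, and so is $y_t\ge\bar DL_t/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:belief}\,(i)]
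Define the nondecreasing barrier
\[
  \psi(x)=\min\big\{1/\lambda,\ c\,(a_M-x)^{-1/2}\big\}\quad\text{for }x<a_M,
\]
and $\psi(x)=1/\lambda$ for $x\ge a_M$. Here $c>0$ is so small that $\psi(K_0)\le y_0$ and $\psi(a_S)\le y_*$. If $K_0>a[\lambda^*]$, we take $\psi\equiv1/\lambda$ instead. In that case $K_0>a_S$ and $y_0\ge D(K_0)/G(K_0)>1/\lambda$.

Let $\gamma$ be the largest number in $[0,1]$ such that a.s.\ $y_t\ge\gamma\psi(K_t)$ for all $t$. We show by induction on $t$ that
\begin{equation}\label{eq:induct}
  y_t\ge\tfrac12(1+\gamma)\,\psi(K_t).
\end{equation}
This is clear if $t=0$ or $u_t\le0$. Three cases remain.

\emph{Case 1: The round is slow and $K_t<a_S$.} Lemma~\ref{le:early} gives $y_t\ge y_*\ge\psi(K_t)$.

\emph{Case 2: The round is slow and $K_t\ge a_S$.} As $\psi(K_s)$ is nondecreasing in $s$, Lemma~\ref{le:improve} applies with $\underline y=\gamma\psi(K_t)$. It yields~\eqref{eq:induct} since $\psi\le1/\lambda$.

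\emph{Case 3: The round is fast.} Then $r=u_{t-1}/u_t>1+\eta\ge e^{2h}$, so that $y_t\ge e^{-h}r\,y_{t-1}\ge\sqrt r\,y_{t-1}$. As $\psi(K_t)\le\sqrt r\,\psi(K_{t-1})$, the induction hypothesis gives~\eqref{eq:induct}.

By the maximality of $\gamma$, \eqref{eq:induct} implies $\gamma=1$. That is, $\bar DL_t\ge\psi(K_t)G(K_t)$ whenever $K_t<a_M$. Choose $x_0\in(a_S,a_M)$ with $x_0\ge K_0$ and $\psi(x_0)=1/\lambda$; if $\psi$ is the constant barrier, take $x_0=K_0$. Let $x_0\le x<a_M$. The product $\psi G$ is nonincreasing on $[0,a_M)$, and hence
\[
  L_t\ge\frac{G(x)}{\lambda\bar D}\qquad\text{for all }t<\tau(x).
\]
Since $L_t\to0$, it follows that $1\le\tau(x)<\infty$ a.s., and then $L_{\tau(x)}\ge e^{-h}G(x)/(\lambda\bar D)$. We conclude by~\eqref{eq:wald}, taking $\lambda$ close to $\lambda^*$ and $h$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{th:belief}\,(ii)}

Fix $\lambda\in(\ell_1,\lambda^*)$ with $\lambda^*/\lambda\le1+\eps$. Set $z_i=(1-\ell_i/\lambda)^+$ and $Z=Z(\lambda)\in(0,\nu)$. Let firms play myopically in the rounds $t\le\zeta$, where
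\[
  \zeta=\inf\big\{t\ge0:\ K_t\ge a[\lambda\min\{L_t,1\}]\big\}.
\]
For $t>\zeta$, set
\[
  K_t=\max\{K_{t-1},a[\lambda L_t]\},\qquad k_{it}=\frac{z_i}Z\,Q_t .
\]

\emph{Step 1: The myopic phase.} Let $1\le t<\zeta$ and $L_t\le1$. Then $K_t<a[\lambda L_t]$, so that $\tilde R_{1t}\ge z_1\beta_Mu_t$. As $\Gamma_{1t}=0$, \eqref{eq:lower} gives $\tilde R_{1t}\le2\tilde w_{1t}Q_t$, and $\tilde w_{1t}$ is bounded. Hence $u_{t-1}\ge(1+c)u_t$ for a constant $c>0$. Choose $m$ with $a_M(1+c)^{-m}\le a_M-a[\lambda/2]$, and let $h$ be so small that $e^{-mh}\ge1/2$.

We claim that $L_t\ge1/2$ for all $t\le\zeta$. Suppose that $L_t<1/2$ for some $t\le\zeta$, and let $s<t$ be the last time with $L_s\ge1$. By gradualness, $s+m<t$ and $1/2\le L_{s+m}<1$. The above estimate applies in the rounds $s+1,\dots,s+m$. It gives $K_{s+m}\ge a[\lambda/2]\ge a[\lambda L_{s+m}]$, which contradicts $s+m<\zeta$.

Consequently, the stock stays at or below $x_0=\max\{K_0,a[\ell_1/2]\}$ in the myopic phase. If $K_0>a[\lambda^*]$, we choose $\lambda$ with $K_0\ge a[\lambda]$; then $\zeta=0$ and we can take $x_0=K_0$. Under $P_M$ we have $L_t\to0$, hence $\zeta<\infty$ and $K_\infty=a_M$.

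\emph{Step 2: Incentives.} For $t\ge\zeta$ we have $K_t\ge a[\lambda]>a_S$ and $K_t\ge a[\lambda L_t]$. If $t>\zeta$ and $L_t=\infty$, nobody emits from round $t$ on and $\Gamma_{it}=0$. If $t>\zeta$ and $L_t<\infty$, then
\begin{equation}\label{eq:Rz}
  \tilde R_{it}\le z_i\beta_Mu_t .
\end{equation}
Consider a round $t>\zeta$ with $Q_t>0$. Then $K_t=a[\lambda L_t]$, so that $L_t<1$ and~\eqref{eq:Rz} is an equality for the firms with $z_i>0$. Moreover,
\[
  G(K_{t-1})\le\lambda L_{t-1}D(K_{t-1})\le e^h\lambda L_tD(K_t)=e^hG(K_t).
\]
That is, $u_{t-1}\le e^hu_t$ and $Q_t\le(e^h-1)u_t$. Hence there is a constant $C$ such that, for small $h$, the emitting firms satisfy
\[
  \tilde p_{it}\ge(1-Ch)\,z_i\beta_Mu_t\ge\tilde w_{it}k_{it}.
\]
In particular, firms emit only at nonnegative margins, so that $V_{it}\ge0=\Gamma_{it}$ in the myopic phase. For $t>\zeta$ with $L_t<\infty$, we use \eqref{eq:upper}, \eqref{eq:Rz} and $\tilde w_{it}\ge\nu\beta_M/2$ to get
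\[
  \tilde\Gamma_{it}\le\frac{\beta_Mu_t^2}2\cdot\frac{z_i^2}\nu .
\]
Under $P_M$ we have $u_s\to0$, and so $\sum_{s>t}Q_su_s\ge e^{-h}\sum_{s>t}Q_su_{s-1}\ge e^{-h}u_t^2/2$. The equality in~\eqref{eq:Vtilde} now gives
\begin{equation}\label{eq:Vfinal}
  \tilde V_{it}\ge e^{-h}(1-Ch)\,\frac{\beta_Mu_t^2}2\cdot\frac{z_i^2}Z .
\end{equation}
As $Z<\nu$, we can choose $h$ with $e^{-h}(1-Ch)/Z>1/\nu$. By Proposition~\ref{pr:IC}, the plan is then an equilibrium outcome.

\emph{Step 3: The risk.} Let $x_0\le x<a_M$. If $\tau=\tau(x)$ is finite, then $\tau>\zeta$ and
$\lambda L_\tau=G(K_\tau)/D(K_\tau)\le G(x)/D(x)$. The equality in~\eqref{eq:wald} yields $P_S(K_\infty>x)\le G(x)/(\lambda D(x))$, as required.

Finally, the theorem holds with the smaller $h$ and the larger $x_0$ from the two parts. \qed

\subsection{Remaining Proofs}

\begin{proof}[Proof of Remark~\ref{rk:variants}]
(a) Let $\lambda>\ell_1$ and $\nu\eta=1-\ell_1/\lambda$. Myopic play has $\tilde R_{1t}\le2\tilde w_{1t}Q_t$. In a slow round, \eqref{eq:Rw} thus gives
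\[
  1-\nu\eta\le\ell_1y_t\big(\xi_t+\nu\eta(1-\xi_t)\big)\le\ell_1y_t ,
\]
that is, $y_t\ge1/\lambda$. This replaces Lemmas~\ref{le:improve} and~\ref{le:early} in the proof of the lower bound. For the upper bound, note that $K_t\le a[\ell_1L_t]$ whenever $Q_t>0$, and argue as in Step~3.

(b) Now $\tilde R_{it}=G(K_t)-\ell_iL_tD$, $\tilde p_{it}=\tilde R_{it}-\kappa Q_t$ and $\tilde w_{it}=\nu\beta_M/2$. Thus~\eqref{eq:Rw} holds with $\bar D=D$ and $\xi_t=1$. Profits in the severe scenario are never positive, so~\eqref{eq:Vtilde} and Lemma~\ref{le:improve} hold at every stock and Lemma~\ref{le:early} is not needed. The proofs are otherwise unchanged, with $a[\ell]=a_M-\ell D/\beta_M$ and $a_S=-\infty$.

(c) It suffices to check the rounds $t>\zeta$ with $\Gamma_{it}>0$. There, $\ell_iL_tD(K_t)<G(K_t)$ and $D(K_t)\ge D(a[\lambda])$, so $L_t\le C_1u_t$ for a constant $C_1$. Given $\eps'>0$, the i.i.d.\ property provides $m$, independent of the history, such that $L_{t+m}\le\eps'L_t$ with conditional $P_M$-probability at least $1-\eps'$. On that event, $\beta_Mu_{t+m}\le\lambda\bar DL_{t+m}$ implies $u_{t+m}\le C_2\eps'u_t$. Counting only the next $m$ rounds, we obtain~\eqref{eq:Vfinal} with the extra factor $\delta_i^m(1-\eps')(1-(C_2\eps')^2)$. This factor can be made arbitrarily close to one, and the inequality following~\eqref{eq:Vfinal} is strict.
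\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:compStat}]
We have $Z(\lambda)=\max_J\sum_{i\in J}(1-\ell_i/\lambda)$, where $J$ ranges over all sets of firms. Thus $Z(\lambda)\ge\nu$ if and only if $\lambda\ge\sum_{i\in J}\ell_i/(|J|-\nu)$ for some $J$ with $|J|>\nu$. This gives the formula.\footnote{For $\nu=1$, the same algebra describes total effort in a lottery contest with asymmetric valuations; see \citep{HillmanRiley.89}.} It also exhibits $\lambda^*$ as a symmetric minimum of nondecreasing linear functions of the odds, each strictly increasing in $\nu$. That proves~(ii), the monotonicity in~(i) and the upper bound in~(iii). An entrant increases $Z(\lambda^*)$ if and only if $\ell<\lambda^*$, which completes~(i). Finally, $Z(\ell_m)<m-1\le\nu$ for $m=\lfloor\nu\rfloor+1$, and hence $\ell_m<\lambda^*$.
\end{proof}

\end{document}
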